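# A STOCHASTIC SELECTIVE SEPARATION METHOD FOR CONSTRAINED STOCHASTIC VARIATIONAL INEQUALITIES, AND WHEN CONVERGENCE IS IMPOSSIBLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable stochastic variational inequalities in $\mathbb R^n$ with finitely many convex inequality constraints. The mean mapping is continuous on $\mathbb R^n$ and pseudomonotone on the feasible set, and the samples have a locally bounded moment of some order $p>1$. We give a method that uses one sample and one constraint per iteration and needs no problem constants. Its iterates converge almost surely to a solution whenever the feasible set has an interior point, without Slater's condition or an error bound. They also converge if the mapping is locally Hölder continuous and the constraints satisfy a Hölder error bound. Without any constraint qualification, they approach the solution set if that set is bounded. Conversely, for $0<d<n$, no deterministic or randomized first-order method converges almost surely to a solution on all problems with a $d$-dimensional feasible set. For $d\ge2$, this holds even for constant mappings. Convergence can therefore be guaranteed exactly in the dimensions $d=0$ and $d=n$.

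**Keywords.** Almost sure convergence; Constraint qualification; Pseudomonotone variational inequality; Separation oracle; Stochastic approximation.

## 1. Introduction

Let $X\subset\mathbb R^n$ be nonempty, closed and convex, let $\xi$ be a random vector, and let $f(x,\xi)\in\mathbb R^n$ be a Borel function with mean $F(x)=\mathbb E[f(x,\xi)]$. The stochastic variational inequality problem (SVIP) asks for $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in X,\tag{1.1}$$
when $F$ is accessible only through samples. We write $X^*$ for its solution set.

Many stochastic approximation methods for (1.1) rely on the projection onto $X$. Jiang and Xu [1] proved almost sure (a.s.) convergence for strongly monotone mappings, and Iusem et al. [2] treated Lipschitz pseudomonotone mappings with growing batches. Hsieh et al. [3], in the unconstrained case, and Pethick et al. [4] avoided growing batches. Under Minty-type conditions, $\widetilde O(\epsilon^{-4})$ samples suffice to reach residual $\epsilon$; see Alacaoglu and Kim [5]. For monotone mappings, Ji et al. [6] reduced this to $\widetilde O(\epsilon^{-2})$.

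The projection is usually unavailable when
$$X=\bigcap_{i=1}^mX_i,\qquad X_i=\{x\in\mathbb R^n:c_i(x)\le0\},\tag{1.2}$$
with convex functions $c_i:\mathbb R^n\to\mathbb R$. For deterministic strongly monotone problems, Fukushima [7] and He and Tian [8] replaced it by projections onto half-spaces. Wang and Bertsekas [9] sampled the constraints of strongly monotone SVIPs. Iusem et al. [10] obtained a.s. convergence for monotone SVIPs by weak sharpness or Tikhonov regularization, under a linear regularity condition on the constraints; see also Cui and Shanbhag [11]. Chakraborty and Nedić [12] proved gap rates for averaged iterates under monotonicity, boundedness and an error bound. The deterministic method of Díaz Millán [13] uses a Slater point and an additional gap oracle.

Our starting point is the theorem of Wang, Lin and Shi [14, Theorem 3.1]. It asserts a.s. convergence of a half-space method for Lipschitz pseudomonotone SVIPs with no constraint qualification. The method inspects all constraints at each iteration and uses batch sizes with $\sum_kN_k^{-1/2}<\infty$. That assertion is not correct as stated (Example 4.1). We prove the following results for solvable problems with continuous $F$, pseudomonotone on $X$, and with a locally bounded sample moment of order $p>1$.

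- A method with one sample and one constraint per iteration converges a.s. to a solution if $\operatorname{int}X\ne\emptyset$. The same step sizes work for locally Hölder $F$ under a Hölder error bound, with unknown exponents. If $X^*$ is bounded, the iterates approach $X^*$ with no condition on the constraints (Theorem 3.1).
- For $0<d<n$, no first-order method converges a.s. to a solution on all problems with $\dim X=d$. An error bound alone does not help, and for $d\ge2$ neither does a constant mapping (Theorem 4.1). In particular, for $n\ge3$, no first-order method achieves the conclusion of [14] under the hypotheses of [14].

To our knowledge, neither result was known. Compared with [9, 10, 11, 12], the first requires neither monotonicity nor linear regularity, although [10, 12] allow infinitely many constraints. The nonconvergence theorem of Yao et al. [15] concerns single-step primal methods, whereas ours covers all first-order methods.

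Several ingredients come from earlier work. The auxiliary variable in our method is that of You and Mallada [16] and Gadjov and Pavel [17]; a stochastic saddle-point version appears in [18]. Normalized constraint steps go back to Polyak [19], and steps that overshoot a constraint were used for feasibility problems with interior points in [20, 21]. Separate step sizes for the mapping and the constraints appear in [9]. Our restarts are Chen's expanding truncations [22], and the hard instances build on the resisting-oracle idea of Nemirovski and Yudin [23].

Section 2 collects the tools. Section 3 presents the algorithm, its convergence and a rate. Section 4 contains the counterexamples, and Section 5 concludes.

## 2. Preliminaries

We write $B(y,t)$ for the closed ball with center $y$ and radius $t$, and $B_R=B(0,R)$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Standard facts on convex functions are taken from [24]. The projection $\Pi_X$ is nonexpansive and satisfies
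$$\langle x-\Pi_X(x),y-\Pi_X(x)\rangle\le0,\quad\forall x\in\mathbb R^n,\ y\in X.\tag{2.1}$$

**Lemma 2.1.** [25, Theorem 2.17] *If $\{M_k\}$ is a real martingale difference sequence and $\sum_k\mathbb E|M_k|^p<\infty$ for some $p\in[1,2]$, then $\sum_kM_k$ converges a.s.*

Let $I=\{1,\dots,m\}$. Fix Borel selections $v_i(x)\in\partial c_i(x)$, for example the subgradients of least norm. Since $X\neq\emptyset$, we have $v_i(x)\ne0$ whenever $c_i(x)>0$. Define
$$u_i(x)=\begin{cases}v_i(x)/\|v_i(x)\|,&c_i(x)>0,\\0,&c_i(x)\le0,\end{cases}\qquad G(x)=\frac1m\sum_{i=1}^mu_i(x).$$
For $J\subset I$, put
$$P=\bigcap_{i\in J}X_i,\qquad S=\bigcap_{i\notin J}X_i,\qquad c_J(x)=\max\big(\{0\}\cup\{c_i(x):i\in J\}\big),$$
where an empty intersection is $\mathbb R^n$. We call $J$ *admissible* if $P\cap\operatorname{int}S\ne\emptyset$. In that case we fix $y^\circ\in P$ and $\rho>0$ with $B(y^\circ,\rho)\subset S$, and set
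$$\mathcal K=\{(y,t):y\in P,\ t>0,\ B(y,t)\subset S\}.$$
The set $J=I$ is always admissible, and $J=\emptyset$ is admissible exactly when $\operatorname{int}X\ne\emptyset$.

**Definition 2.1.** Condition (EB) holds if there is an admissible $J$ such that, for each $R>0$, there are $C>0$ and $\theta\in(0,1]$ with
$$\operatorname{dist}(x,P)\le C\,c_J(x)^\theta,\quad\forall x\in B_R.$$
Condition (EB$_1$) holds if one can always take $\theta=1$.

An error bound is thus required only of the constraints in $J$. Condition (EB$_1$) holds with $J=\emptyset$ if $\operatorname{int}X\ne\emptyset$. By Hoffman's bound, it also holds if the constraints in some admissible $J$ are affine. By the Łojasiewicz inequality, (EB) holds with $J=I$ for every feasible system of convex semialgebraic constraints.

**Lemma 2.2.** *We have $\langle G(x),x-y\rangle\ge0$ for all $x\in\mathbb R^n$ and $y\in X$. If $J$ is admissible and $R>0$, there is $\kappa>0$ such that*
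$$\langle G(x),x-y\rangle\ge\kappa\big(c_J(x)+t\,\mathbf 1_{\{x\notin S\}}\big),\quad\forall x\in B_R,\ (y,t)\in\mathcal K.$$

*Proof.* Let $M\ge1$ bound all $\|v_i\|$ on $B_R$. For $x\in B_R$ and $y\in X_i$, the subgradient inequality gives
$$\langle u_i(x),x-y\rangle\ge\max\{c_i(x),0\}/M\ge0.\tag{2.2}$$
This proves the first claim. Let $(y,t)\in\mathcal K$. If $x\notin S$, choose $i\notin J$ with $c_i(x)>0$. Applying (2.2) to $y+tu_i(x)\in X_i$ gives $\langle u_i(x),x-y\rangle\ge t$. Using (2.2) for the other indices, we obtain the second claim with $\kappa=1/(mM)$. □

For admissible $J$, define
$$\Psi(x)=\inf_{(y,t)\in\mathcal K}\Big\{\frac{\|x-y\|^2}{t}+t\Big\}.$$
The set $\mathcal K$ is convex and the expression in braces is jointly convex. Hence $\Psi$ is finite and convex, and so it is Lipschitz on bounded sets.

**Lemma 2.3.** *We have $\Psi(x)\ge2\operatorname{dist}(x,X)$ for all $x$. For each $R>0$, there is $C$ such that $\Psi(x)\le C\operatorname{dist}(x,P)$ for $x\in S\cap B_R$. In particular, $\Psi=0$ on $X$.*

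*Proof.* The first claim follows from $\|x-y\|^2/t+t\ge2\|x-y\|$. The second uses a classical interpolation; compare [26]. Let $x\in S\cap B_R$ and $s=\operatorname{dist}(x,P)>0$. Put
$$\tau=\frac{2s}{2s+\rho},\qquad w=y^\circ+\frac{\rho}{2s}\big(\Pi_P(x)-x\big),\qquad y=(1-\tau)x+\tau w.$$
Then $y=(1-\tau)\Pi_P(x)+\tau y^\circ\in P$. Since $x\in S$ and $B(w,\rho/2)\subset S$, we have $(y,\tau\rho/2)\in\mathcal K$. Therefore
$$\Psi(x)\le\tau\big(2\|x-w\|^2/\rho+\rho/2\big)\le Cs.$$
If $s=0$, take $w=y^\circ$ and let $\tau\downarrow0$. □

**Lemma 2.4.** *Suppose that (EB$_1$) holds with the set $J$. There is a Borel mapping $g$ such that, for each $R>0$ and suitable $C,\kappa>0$, all $x,x'\in B_R$ satisfy*
$$\|g(x)\|\le C\Psi(x),\qquad\langle g(x),G(x)\rangle\ge\kappa\Psi(x),$$
$$\Psi(x')^2\le\Psi(x)^2+\langle g(x),x'-x\rangle+C\|x'-x\|^2.$$

*Proof.* Let $\Lambda$ be a Lipschitz constant of $\Psi$ on $B_{R+1}$. For $x\in X$, the claims hold with $g(x)=0$.

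Let $x\notin X$. Along a minimizing sequence for $\Psi(x)$, both $y$ and $t$ are bounded, and $t$ is bounded away from zero because $\|x-y\|\ge\operatorname{dist}(x,X)$. Thus the infimum is attained at some $(y,t)\in\mathcal K$. With $s=2(x-y)/t$,
$$\Psi(x')\le\Psi(x)+\langle s,x'-x\rangle+\|x'-x\|^2/t,\quad\forall x'\in\mathbb R^n.\tag{2.3}$$
Hence $s$ is the only subgradient of $\Psi$ at $x$. So $s=\nabla\Psi(x)$, $\|s\|\le\Lambda$, and
$$1\le\Psi(x)/t=1+\|s\|^2/4\le1+\Lambda^2/4.\tag{2.4}$$
Set $g(x)=2\Psi(x)\nabla\Psi(x)$. This mapping is continuous outside $X$ and satisfies the first inequality. By (2.4) and Lemma 2.2,
$$\langle g(x),G(x)\rangle=\frac{4\Psi(x)}t\langle G(x),x-y\rangle\ge4\kappa\big(c_J(x)+\Psi(x)\mathbf 1_{\{x\notin S\}}\big).$$
For $x\in S$, Lemma 2.3 and (EB$_1$) give $\Psi(x)\le Cc_J(x)$. This proves the second inequality. For the third, insert (2.3), (2.4) and the Lipschitz bound into
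$$\Psi(x')^2-\Psi(x)^2=2\Psi(x)\big(\Psi(x')-\Psi(x)\big)+\big(\Psi(x')-\Psi(x)\big)^2.\qquad\square$$

## 3. Stochastic Selective Separation Algorithm

We solve (1.1)–(1.2) by the following method.

---

**Algorithm 1** Stochastic Selective Separation Algorithm

**Initialization.** Choose $x_0\in\mathbb R^n$, $R_0>\|x_0\|$, and deterministic step sizes $\alpha_k\in(0,1]$, $\beta_k>0$. Set $z_0=x_0$ and $k=0$.

**Step 1.** Independently of the past, draw a sample $\xi_k$ of $\xi$ and a uniformly distributed index $i_k\in I$.

**Step 2.** Compute
$$\hat x_{k+1}=x_k-\alpha_k\big(f(x_k,\xi_k)+x_k-z_k\big)-\beta_ku_{i_k}(x_k).$$

**Step 3.** If $\|\hat x_{k+1}\|\le R_k$, set
$$x_{k+1}=\hat x_{k+1},\qquad z_{k+1}=z_k+\alpha_k(x_k-z_k),\qquad R_{k+1}=R_k.$$
Otherwise *restart*: set $x_{k+1}=z_{k+1}=x_0$ and $R_{k+1}=2R_k$.

**Step 4.** Increase $k$ by one and return to Step 1.

---

**Remark 3.1.** The sampled constraint supplies only a separating direction. No search over all constraints is made, which removes the cost raised as an open issue in [14, Section 5]. Selecting the most violated constraint corresponds to applying the algorithm to the single function $\max_ic_i$.

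**Remark 3.2.** By induction, $x_k,z_k\in B_{R_k}$ for all $k$. The iterates are therefore bounded if there are finitely many restarts.

**Assumption 3.1.**

1. $F$ is continuous on $\mathbb R^n$ and $X^*\ne\emptyset$.
2. $F$ is pseudomonotone on $X$: for $x,y\in X$, $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$.
3. For some $p\in(1,2]$, the function $x\mapsto\mathbb E\|f(x,\xi)\|^p$ is bounded on bounded sets.

The hypotheses of [14] imply this assumption with $p=2$. The set $X^*$ is closed, and pseudomonotonicity will be used only through
$$\langle F(x),x-y\rangle\ge0,\quad\forall x\in X,\ y\in X^*.\tag{3.1}$$
Throughout this section, Assumption 3.1 holds and
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^p<\infty,\qquad\sum_k\beta_k^2<\infty,\qquad\alpha_k/\beta_k\downarrow0.\tag{3.2}$$
Whatever the value of $p$, these conditions follow from
$$\{\alpha_k\}\text{ is nonincreasing},\quad\sum_k\alpha_k=\infty,\quad\sum_k\alpha_k^s<\infty\ \ \forall s>1,\quad\beta_k=\alpha_k^{2/3}.\tag{3.3}$$
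The basic example is $\alpha_k=1/(k+1)$.

Let $\mathscr F_k$ be generated by the draws before iteration $k$. Write
$$\hat x_{k+1}=x_k-\alpha_kA_k-\beta_kG(x_k)-\zeta_k,\tag{3.4}$$
where $A_k=F(x_k)+x_k-z_k$ and $\zeta_k=\alpha_k\varepsilon_k+\beta_k\eta_k$, with
$$\varepsilon_k=f(x_k,\xi_k)-F(x_k),\qquad\eta_k=u_{i_k}(x_k)-G(x_k).$$

**Lemma 3.1.** *Let $R>0$, let $\chi_k=\mathbf 1_{\{x_k,z_k\in B_R\}}$, and let $\phi:\mathbb R^{2n}\to\mathbb R^n$ be Borel and bounded on bounded sets. Then a.s. $\sum_k\chi_k\langle\phi(x_k,z_k),\zeta_k\rangle$ converges and $\sum_k\chi_k\|\hat x_{k+1}-x_k\|^2<\infty$.*

*Proof.* The vectors $\chi_k\varepsilon_k$ and $\chi_k\eta_k$ have mean zero given $\mathscr F_k$. Moreover, $\mathbb E[\chi_k\|\varepsilon_k\|^p]\le C$ and $\|\eta_k\|\le2$. The first claim follows from Lemma 2.1, applied to the two parts of $\zeta_k$ with exponents $p$ and $2$.

The series $\sum_k\chi_k\|\alpha_k\varepsilon_k\|^p$ has finite mean, so it is finite a.s. As $p\le2$, so is $\sum_k\chi_k\|\alpha_k\varepsilon_k\|^2$. When $\chi_k=1$, the rest of $\hat x_{k+1}-x_k$ has norm at most $C\alpha_k+\beta_k$, which is square summable. □

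We use Lemma 3.1 for integer $R$ and for finitely many mappings $\phi(x,z)$: the coordinate vectors, $x$, $x-\Pi_X(z-F(z))$, and, under (EB$_1$), $g(x)$. Fix an outcome for which all these conclusions hold. The remaining arguments in this section are pathwise.

For integers $a<b$, call $[a,b)$ an *$R$-run* if, for each $a\le k<b$, we have $x_k,z_k\in B_R$ and iteration $k$ is not a restart. Its *mass* is $\sum_{k=a}^{b-1}\alpha_k$. An $R$-run is also an $R'$-run for $R'\ge R$, so $R$ may always be enlarged.

Estimates *along $R$-runs* are asserted for all sufficiently large $a$, and their sums range over $a\le k<b$. The symbol $o(1)$ denotes a term that tends to zero as $a\to\infty$, uniformly in $b$ and in any comparison point $y\in B_R$. Constants may depend on $R$, but not on $a$ or $b$. Finally, put
$$V_k(y)=\|x_k-y\|^2+\|z_k-y\|^2,\qquad W_k=\min_{y\in X^*}V_k(y),$$
$$D(x)=\operatorname{dist}(x,X)+\|F(x)-F(\Pi_X(x))\|.$$
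The function $D$ is continuous and its zero set is $X$.

**Lemma 3.2.** *Along $R$-runs, for $y\in X\cap B_R$,*
$$\|x_b-y\|^2=\|x_a-y\|^2-2\sum\alpha_k\langle A_k,x_k-y\rangle-2\sum\beta_k\langle G(x_k),x_k-y\rangle+o(1),\tag{3.5}$$
*and, for $y\in X^*\cap B_R$,*
$$V_b(y)\le V_a(y)-2\sum\alpha_k\|x_k-z_k\|^2+C\sum\alpha_kD(x_k)+o(1).\tag{3.6}$$

*Proof.* Expand $\|x_{k+1}-y\|^2$ by (3.4) and sum. The terms not displayed in (3.5) are
$$-2\sum\langle\zeta_k,x_k\rangle+2\Big\langle\sum\zeta_k,y\Big\rangle+\sum\|x_{k+1}-x_k\|^2.$$
They are $o(1)$ by Lemma 3.1 and the Cauchy criterion. Similarly,
$$\|z_b-y\|^2=\|z_a-y\|^2+2\sum\alpha_k\langle x_k-z_k,z_k-y\rangle+o(1).$$
Adding this to (3.5) and using the first claim of Lemma 2.2, we get
$$V_b(y)\le V_a(y)-2\sum\alpha_k\|x_k-z_k\|^2-2\sum\alpha_k\langle F(x_k),x_k-y\rangle+o(1).$$
For $x\in B_R$, $x'=\Pi_X(x)$ and $y\in X^*\cap B_R$, (3.1) yields
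$$\langle F(x),x-y\rangle\ge\langle F(x'),x-x'\rangle+\langle F(x)-F(x'),x-y\rangle\ge-CD(x).$$
This proves (3.6). □

The next task is to control $\sum\alpha_kD(x_k)$, the cost of evaluating $F$ at infeasible points. For admissible $J$, set
$$h_J(x)=c_J(x)+\mathbf 1_{\{x\notin S\}},\qquad\omega_{J,R}(s)=\sup\{D(x):x\in B_R,\ h_J(x)\le s\},$$
with $\sup\emptyset=0$. Since $D$ is bounded on $B_R$,
$$D(x)\le\omega_{J,R}(s)+Ch_J(x)/s,\quad\forall x\in B_R,\ s>0.\tag{3.7}$$
The function $h_I$ is continuous with zero set $X$. By compactness, $\omega_{I,R}(s)\to0$ as $s\downarrow0$.

**Lemma 3.3.** *Let $J$ be admissible and let $\{\gamma_k\}$ be positive and nonincreasing. Along $R$-runs,*
$$\sum\gamma_k\beta_kh_J(x_k)\le C\gamma_a+C\sum\gamma_k\alpha_k.\tag{3.8}$$
*Along $R$-runs of mass at most $2$, we have $\sum\alpha_kD(x_k)=o(1)$ and*
$$W_b\le W_a-2\sum\alpha_k\|x_k-z_k\|^2+o(1).\tag{3.9}$$

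*Proof.* Apply (3.5) with $y=y^\circ$ to the initial segments of the run, and use Lemma 2.2 with $t=\rho$. This gives a constant $C$ such that
$$\sum_{k=a}^{l-1}\big(\beta_kh_J(x_k)-C\alpha_k\big)\le C,\quad a<l\le b.$$
Summation by parts with the nonincreasing weights $\gamma_k$ yields (3.8).

Suppose that the mass is at most $2$. Taking $J=I$ and $\gamma_k=\alpha_k/\beta_k$, we obtain $\sum\alpha_kh_I(x_k)\le3C\alpha_a/\beta_a=o(1)$. By (3.7),
$$\sum\alpha_kD(x_k)\le2\omega_{I,R}(s)+o(1)$$
for each fixed $s>0$. Hence $\sum\alpha_kD(x_k)=o(1)$. A minimizer of $V_a$ over $X^*$ lies in a ball whose radius depends on $R$ but not on $a$. Applying (3.6) to this minimizer proves (3.9). □

Convergence to a single point will follow from the same estimate on runs of unrestricted mass:
$$\text{for every }R,\qquad\sum\alpha_kD(x_k)=o(1)\quad\text{along all }R\text{-runs}.\tag{N}$$
We call $F$ *locally Hölder* if it is Hölder continuous, with some exponent, on each bounded set.

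**Lemma 3.4.** *Property (N) holds in each of the following cases.*

(a) *The step sizes satisfy (3.3) and $\operatorname{int}X\ne\emptyset$.*

(b) *The step sizes satisfy (3.3), $F$ is locally Hölder, and (EB) holds.*

(c) *The step sizes are a suitable sequence satisfying (3.3), depending only on $F,c_1,\dots,c_m$.*

(d) *The step sizes satisfy (3.2), $F$ is locally Lipschitz, and (EB$_1$) holds.*

*Proof.* Assume (3.3) and put $\gamma_k=\alpha_k^{1/6}$, so that $\alpha_k/\gamma_k=\gamma_k\beta_k$. By (3.7) with $s=\gamma_k$, and by (3.8),
$$\sum\alpha_kD(x_k)\le\sum\alpha_k\omega_{J,R}(\alpha_k^{1/6})+C\alpha_a^{1/6}+C\sum\alpha_k^{7/6}.$$
The last two terms are $o(1)$. For (a)–(c), it therefore suffices to find an admissible $J$ with
$$\sum_{k=0}^\infty\alpha_k\,\omega_{J,R}(\alpha_k^{1/6})<\infty,\quad\forall R>0.\tag{3.10}$$

(a) Take $J=\emptyset$. Then $h_J$ is the indicator of the complement of $X$, so $\omega_{J,R}(s)=0$ for $s<1$.

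(b) Take $J$ from (EB). If $x\in B_R$ and $h_J(x)\le s<1$, then $x\in S$. Lemma 2.3 and (EB) give $\operatorname{dist}(x,X)\le Cs^\theta$. Thus $\omega_{J,R}(s)\le Cs^\nu$ for some $\nu>0$, and (3.10) follows from (3.3).

(c) Take $J=I$. For $j\ge1$, choose increasing integers $n_j\ge2^j$ with $\omega_{I,j}(n_j^{-1/6})\le2^{-j}$. Let $\{\alpha_k\}$ consist of consecutive blocks, the $j$th of which has $n_j$ terms equal to $1/n_j$, and let $\beta_k=\alpha_k^{2/3}$. Each block has mass one, and $\sum_k\alpha_k^s=\sum_jn_j^{1-s}$, so (3.3) holds. The series in (3.10) equals $\sum_j\omega_{I,R}(n_j^{-1/6})$, whose terms are at most $2^{-j}$ for $j\ge R$.

(d) Along $R$-runs, Lemma 3.1 gives $x_{k+1}\in B_{R+1}$. By Lemma 2.4 and (3.4),
$$\Psi(x_{k+1})^2\le\Psi(x_k)^2-(\kappa\beta_k-C\alpha_k)\Psi(x_k)-\langle g(x_k),\zeta_k\rangle+C\|x_{k+1}-x_k\|^2.$$
For large $k$, we have $C\alpha_k\le\kappa\beta_k/2$. Summing and using Lemma 3.1, we find $\sum\beta_k\Psi(x_k)\le C$. By Lemma 2.3 and local Lipschitz continuity, $D\le C\Psi$ on $B_R$. Hence $\sum\alpha_kD(x_k)\le C\alpha_a/\beta_a=o(1)$. □

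For an index $a$, let $a^+$ be the least $b$ with $\sum_{k=a}^{b-1}\alpha_k\ge1$. The mass of $[a,a^+)$ lies in $[1,2]$.

**Lemma 3.5.** *For all $R,\epsilon>0$, there is $\delta>0$ such that every $R$-run $[a,a^+)$ with sufficiently large $a$ satisfies*
$$W_{a^+}\le\max\{\epsilon,\,W_a-\delta\}.$$

*Proof.* Otherwise there are $R$-runs $[a_j,a_j^+)$ with $a_j\to\infty$ and
$$W_{a_j^+}>\max\{\epsilon,\,W_{a_j}-1/j\}.$$
In this proof, unmarked sums range over the $j$th run and limits are taken as $j\to\infty$.

By (3.9), $\sum\alpha_k\|x_k-z_k\|^2\to0$. The Cauchy–Schwarz inequality gives $\sum\alpha_k\|x_k-z_k\|\to0$, and this sum bounds the total movement of $z_k$ in the run. Passing to a subsequence with $z_{a_j}\to\bar z$, we obtain
$$\max_{a_j\le k<a_j^+}\|z_k-\bar z\|\to0,\qquad\sum\alpha_k\|x_k-\bar z\|\to0.\tag{3.11}$$
Let $\varphi:\mathbb R^{2n}\to\mathbb R$ be continuous. For every $\tau>0$, there is $C_\tau$ such that
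$$|\varphi(x,z)-\varphi(\bar z,\bar z)|\le\tau+C_\tau(\|x-\bar z\|+\|z-\bar z\|),\quad\forall x,z\in B_R.$$
Consequently,
$$\sum\alpha_k|\varphi(x_k,z_k)-\varphi(\bar z,\bar z)|\to0.\tag{3.12}$$
Taking $\varphi(x,z)=D(x)$ and using Lemma 3.3, we get $D(\bar z)=0$. Thus $\bar z\in X$.

Since $\alpha_k\to0$, for large $j$ the run splits into three consecutive parts, each of mass at least $1/4$. By (3.11), there are $k_j$ in the first part and $l_j$ in the third with $x_{k_j}\to\bar z$ and $x_{l_j}\to\bar z$. Fix $y\in X$. By (3.5) and Lemma 2.2,
$$2\sum_{k=k_j}^{l_j-1}\alpha_k\langle A_k,x_k-y\rangle\le\|x_{k_j}-y\|^2-\|x_{l_j}-y\|^2+o(1)\to0.$$
The mass of $[k_j,l_j)$ is at least $1/4$. Hence (3.12), with $\varphi(x,z)=\langle F(x)+x-z,x-y\rangle$, yields $\langle F(\bar z),\bar z-y\rangle\le0$.

As $y$ was arbitrary, $\bar z\in X^*$, and so $W_{l_j}\to0$. Applying (3.9) to $[l_j,a_j^+)$ gives $W_{a_j^+}\to0$, a contradiction. □

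**Lemma 3.6.** *If (N) holds or $X^*$ is bounded, then there are finitely many restarts and $W_k\to0$.*

*Proof.* Suppose that there are infinitely many restarts. Then $R_k\to\infty$, and $x_a=z_a=x_0$ for arbitrarily large $a$. By Lemma 3.1, for each $R$ and all large $k$,
$$x_k,z_k\in B_R\quad\Longrightarrow\quad\text{iteration }k\text{ is not a restart}.\tag{3.13}$$

Assume (N) and fix $y\in X^*$. Choose $R\ge\|y\|$ so that $V_k(y)\le V_0(y)+1$ implies $x_k,z_k\in B_R$. Take a large $a$ with $x_a=z_a=x_0$. By (3.13), $[a,a+1)$ is an $R$-run. If $[a,b)$ is an $R$-run, then (3.6) and (N) give $V_b(y)\le V_0(y)+1$, so $[a,b+1)$ is an $R$-run by (3.13). Thus no restart occurs after $a$, a contradiction.

Assume instead that $X^*$ is bounded. Choose $R$ so that $W_k\le W_0+2$ implies $x_k,z_k\in B_R$. Let $a$ be large with $W_a\le W_0+1$. The same induction, now using (3.9), shows that $[a,a^+)$ is an $R$-run. Lemma 3.5 with $\epsilon=1$ gives $W_{a^+}\le W_0+1$. Starting just after a late restart and repeating this argument, we again exclude further restarts.

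In both cases there are finitely many restarts. By Remark 3.2, for some $R$ every late interval is an $R$-run. Fix $\epsilon>0$. Applying Lemma 3.5 successively at $a,a^+,(a^+)^+,\dots$, we see that $W_k\le\epsilon$ at all but finitely many of these indices. Between them, (3.9) applies. Hence $\limsup_kW_k\le\epsilon$. □

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by Algorithm 1 with step sizes satisfying (3.3), for example $\alpha_k=(k+1)^{-1}$ and $\beta_k=(k+1)^{-2/3}$.*

(i) *If $\operatorname{int}X\ne\emptyset$, then $\{x_k\}$ converges a.s. to a point of $X^*$.*

(ii) *If $F$ is locally Hölder and (EB) holds, then $\{x_k\}$ converges a.s. to a point of $X^*$.*

(iii) *If $X^*$ is bounded, then $\operatorname{dist}(x_k,X^*)\to0$ a.s.*

(iv) *With no further assumption, there are step sizes satisfying (3.3), depending only on $F,c_1,\dots,c_m$, for which $\{x_k\}$ converges a.s. to a point of $X^*$.*

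*Proof.* Part (iii) follows from Lemma 3.6. In the other cases, (N) holds by Lemma 3.4. By Lemma 3.6, the restarts stop, the iterates are bounded, and $W_k\to0$. Hence there are $\bar x\in X^*$ and $a_j\to\infty$ with $V_{a_j}(\bar x)\to0$. By (3.6) and (N),
$$\sup_{b>a_j}V_b(\bar x)\le V_{a_j}(\bar x)+o(1)\to0.$$
Therefore $x_k\to\bar x$. □

**Remark 3.3.** The hypothesis of (i) concerns only the set $X$, not the functions describing it. It is strictly weaker than Slater's condition and implies no Hölder error bound for $\max_ic_i$. For instance, it covers the unit ball described by
$$c(x)=\int_0^{\max\{\|x\|^2-1,\,0\}}e^{-1/s}\,ds.$$

We close this section with a rate for the natural residual $r(x)=\|x-\Pi_X(x-F(x))\|$, which vanishes exactly on $X^*$.

**Theorem 3.2.** *Let Assumption 3.1 and (3.2) hold. Suppose that $F$ is locally Lipschitz and that (EB$_1$) holds, as it does if $\operatorname{int}X\ne\emptyset$. Then a.s. $\{x_k\}$ converges to a point of $X^*$ and*
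$$\sum_{k=0}^\infty\alpha_k\big(r(x_k)^2+\operatorname{dist}(x_k,X)\big)<\infty.\tag{3.14}$$
*In particular, if $p=2$ and*
$$\alpha_k=\frac1{\sqrt{k+3}\,\ln(k+3)},\qquad\beta_k=\frac1{\sqrt{k+3}\,(\ln(k+3))^{2/3}},$$
*then*
$$\min_{0\le k\le K}\big(r(x_k)^2+\operatorname{dist}(x_k,X)\big)=o\Big(\frac{\ln K}{\sqrt K}\Big)\quad\text{a.s.}$$

*Proof.* Lemma 3.4(d) gives (N), and convergence follows as in Theorem 3.1. By (N) and (3.6),
$$\sum_k\alpha_k\operatorname{dist}(x_k,X)<\infty,\qquad\sum_k\alpha_k\|x_k-z_k\|^2<\infty.\tag{3.15}$$
Put $q_k=\Pi_X(z_k-F(z_k))$ and $U_k=\|x_k-q_k\|^2$. After the last restart, local Lipschitz continuity gives $\|q_{k+1}-q_k\|\le C\alpha_k\|x_k-z_k\|$. We decompose
$$A_k=(x_k-q_k)+\big(F(x_k)-F(z_k)\big)+\big(F(z_k)+q_k-z_k\big).$$
By (2.1), the last summand has a nonnegative inner product with $\Pi_X(x_k)-q_k$. Thus
$$\langle A_k,x_k-q_k\rangle\ge U_k-C\|x_k-z_k\|\sqrt{U_k}-C\operatorname{dist}(x_k,X).$$
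Also $\langle G(x_k),x_k-q_k\rangle\ge0$ by Lemma 2.2. Expanding $U_{k+1}$ and using Young's inequality, we obtain
$$\begin{aligned}U_{k+1}\le{}&U_k-\alpha_kU_k+C\alpha_k\big(\|x_k-z_k\|^2+\operatorname{dist}(x_k,X)\big)\\&-2\langle x_k-q_k,\zeta_k\rangle+2\|x_{k+1}-x_k\|^2.\end{aligned}$$
By (3.15) and Lemma 3.1, $\sum_k\alpha_kU_k<\infty$. Since $r(x_k)\le\sqrt{U_k}+C\|x_k-z_k\|$, (3.14) follows.

The displayed step sizes satisfy (3.2) with $p=2$, and $\sum_{K/2\le k\le K}\alpha_k\ge\kappa\sqrt K/\ln K$ for large $K$. The part of (3.14) over these indices tends to zero, which proves the rate. □

**Remark 3.4.** Here $K$ counts samples as well as constraint evaluations. The exponent corresponds to the $\widetilde O(\epsilon^{-4})$ bounds of [2, 5], which use exact projections and hold in expectation. Our bound is pathwise and asymptotic. By Hölder's inequality, $K$ iterations of the method in [14] use at least $\kappa K^3$ samples. The $O(1/K)$ bound stated there for squared step lengths is thus no better than order $N^{-1/3}$ in the total number $N$ of samples.

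## 4. Counterexamples

The examples in this section are verified analytically. We write $x^{(i)}$ for the coordinates of $x$ and $e_i$ for the coordinate vectors.

**Example 4.1.** Let $n=2$, $f\equiv F\equiv e_2$, and
$$c_1(x)=x^{(1)}-x^{(2)},\qquad c_2(x)=-x^{(1)}-x^{(2)}.$$
All hypotheses of [14] hold, as does Slater's condition, and $X^*=\{0\}$. Since $f$ is constant, Algorithm 1 of [14] keeps its initial step size $\alpha$. It reduces to
$$y_{k+1}=x_{k+1}=\Pi_{X_i}(x_k-\alpha e_2),$$
where $i$ is the most violated constraint at $x_k$. From $(\alpha/2,-\alpha/2)$, it selects $i=1$ and moves to $(-\alpha/2,-\alpha/2)$. By symmetry, it then moves back.

The iterates cycle between two infeasible points and $\|y_{k+1}-x_k\|=\alpha$, contrary to [14, Theorems 3.1 and 3.2]. The gap lies in the passage from (3.11) to (3.12) in that paper, where our inequality (3.1) is used at a point that need not belong to $X$. Theorem 3.1(i) above applies to this example.

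We now show that, without interior points, the obstruction concerns every algorithm. Consider noise-free problems with a single constraint $c$. A *first-order method* has a random seed independent of the problem. At step $k$, it chooses a query $w_k\in\mathbb R^n$, receives $F(w_k)$, $c(w_k)$ and the whole set $\partial c(w_k)$, and outputs a point $x_k$. Queries and outputs are arbitrary measurable functions of the seed and the answers received so far. Memory and computation are unrestricted.

For $\sigma\in\{-1,1\}^{\mathbb N}$, put $s_j=\sum_{i=1}^j\sigma_i4^{-i}$, $s(\sigma)=\lim_js_j$, and
$$\psi_\sigma(t)=\sup_{j\ge0}4^{-j}\big(|t-s_j|-4^{-j}\big),\quad t\in\mathbb R.$$
The map $\sigma\mapsto s(\sigma)$ is injective, and $|s(\sigma)-s_j|\le4^{-j}/3$.

**Lemma 4.1.** (i) *The function $\psi_\sigma$ is finite and convex, $\psi_\sigma(s(\sigma))=0$, and $\psi_\sigma(t)\ge\min\{\tau,\tau^2\}/24$, where $\tau=|t-s(\sigma)|$.*

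(ii) *If $t\ne s(\sigma)$, there are an index $j$ and a neighborhood of $t$ on which $\psi_{\sigma'}=\psi_\sigma$ for every $\sigma'$ sharing the first $j$ entries of $\sigma$.*

*Proof.* The terms in the supremum are convex. They tend to zero as $j\to\infty$, uniformly in $\sigma$ and on bounded sets, and they are negative at $s(\sigma)$. This gives the first claims of (i). For $0<\tau\le1$, choose $j$ with $\tau/16<4^{-j}\le\tau/4$. The $j$th term is at least $(\tau/16)(2\tau/3)=\tau^2/24$. The case $\tau>1$ follows by convexity.

For (ii), some term exceeds a number $\delta>0$ on a bounded neighborhood of $t$. All terms of large index are smaller than $\delta$ there, whatever the signs. So only finitely many signs matter. □

**Theorem 4.1.** *Let $1\le d\le n-1$. For every first-order method, there is a noise-free problem satisfying Assumption 3.1, with one constraint and a compact feasible set of dimension $d$, on which*
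$$\mathbb P\big(\{x_k\}\text{ converges to a point of }X^*\big)<3/4.$$

(i) *The problem can be chosen so that $F$ is constant on $X$ and (EB) holds with $\theta=1/2$.*

(ii) *If $d\ge2$, it can instead be chosen so that $F$ is constant on $\mathbb R^n$.*

*Proof.* **Step 1: the problems.** Define
$$c_\sigma(x)=\max\Big\{\max_{1\le i\le d}\big(|x^{(i)}|-1\big),\ \max_{d<i<n}|x^{(i)}|,\ \psi_\sigma(x^{(n)})\Big\},$$
omitting the middle entry if $d=n-1$. This function is convex and nonnegative, with zero set
$$Q_\sigma=[-1,1]^d\times\{0\}^{n-d-1}\times\{s(\sigma)\}.$$
By Lemma 4.1(i), $\operatorname{dist}(x,Q_\sigma)\le Cc_\sigma(x)^{1/2}$ on bounded sets.

We will choose numbers $1=\lambda_1\ge\lambda_2\ge\dots>0$ that do not depend on $\sigma$. They define problems $\mathcal P_j(\sigma)$ for $j\in\mathbb N\cup\{\infty\}$, as follows.

For (i), choose $a_i$ with $\sum_{i=1}^ja_i=(-1/2)^j$ for all $j\ge1$, and take
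$$c=c_\sigma,\qquad F(x)=-\sum_{i=1}^ja_i\max\{0,\,1-c_\sigma(x)/\lambda_i\}\,e_1.$$
Since $\sum_i|a_i|<\infty$, the mapping $F$ is continuous, also for $j=\infty$. On $X=Q_\sigma$, it equals $-(-1/2)^je_1$ for finite $j$, and it vanishes for $j=\infty$.

For (ii), put $\ell_i(t)=-4^{-i}(2+(-1)^it)$, and take
$$F\equiv e_2,\qquad c(x)=\max\Big\{c_\sigma(x),\ \sup_{i\in\mathbb N,\ i\le j}\lambda_i\big(\ell_i(x^{(1)})-x^{(2)}\big)\Big\}.$$
This function is finite and convex, since $\ell_i(x^{(1)})-x^{(2)}\le2\|x\|$. On $[-1,1]$, we have $-1<\ell_1<\ell_2<\cdots$ and $\ell_i\to0$. Hence $X=Q_\sigma\cap\{x^{(2)}\ge\ell_j(x^{(1)})\}$ for finite $j$, and $X=Q_\sigma\cap\{x^{(2)}\ge0\}$ for $j=\infty$. The solutions are the minimizers of $x^{(2)}$ over $X$.

In each family, all problems belong to the class in the statement. For finite $j$, they have two further properties.

- **(A)** Every solution of $\mathcal P_j(\sigma)$ has first coordinate $(-1)^j$.
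- **(B)** The data of $\mathcal P_j(\sigma)$ and $\mathcal P_\infty(\sigma)$ coincide on the open set
$$O_\sigma(\lambda_{j+1})=\{x:\psi_\sigma(x^{(n)})>\lambda_{j+1}(1+2\|x\|)\}.$$

Indeed, on this set the terms with $i>j$ vanish in the first family and are dominated by $c_\sigma$ in the second.

From now on, fix one family. Let $\sigma$ have independent uniform entries, independent of the seed. The functions $F$ and $c$ are jointly continuous in $(\sigma,x)$, so the events below are measurable.

**Step 2: the queries miss the hyperplane $x^{(n)}=s(\sigma)$.** Fix a finite $j$ and a value of the seed, and run the method on $\mathcal P_j(\sigma)$. Let $Z_k$ be the set of those $\sigma$ for which $w_k$ is the first query on this hyperplane.

Let $\sigma\in Z_k$. By Lemma 4.1(ii) and induction on the queries, every $\sigma'$ sharing a sufficiently long initial segment with $\sigma$ produces the same first $k-1$ answers. It therefore produces the same $w_k$. Since $s(\cdot)$ is injective, $\sigma$ is the only element of $Z_k$ with that initial segment. Thus $Z_k$ is countable. By Fubini's theorem, a.s. every query satisfies $\psi_\sigma(w_k^{(n)})>0$.

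**Step 3: forcing oscillation.** Suppose that the method converges to a solution with probability at least $3/4$ on every problem of the class. We choose the numbers $\lambda_j$ and times $k_1<k_2<\cdots$ recursively.

Given $\lambda_1,\dots,\lambda_j$, run the method on $\mathcal P_j(\sigma)$. By (A) and Fatou's lemma, we can choose $k_j$, larger than the earlier times, with
$$\mathbb P\big((-1)^jx_{k_j}^{(1)}>1/2\big)\ge0.74.$$
By Step 2, we can then choose $\lambda_{j+1}\in(0,\lambda_j]$ so that the first $k_j$ queries all lie in $O_\sigma(\lambda_{j+1})$ with probability at least $0.99$. On this event, (B) shows that the executions on $\mathcal P_j(\sigma)$ and $\mathcal P_\infty(\sigma)$ with the same seed agree through step $k_j$, whatever the later choices are.

Now run the method on $\mathcal P_\infty(\sigma)$, and let $E_j=\{(-1)^jx_{k_j}^{(1)}>1/2\}$. Then $\mathbb P(E_j)\ge0.73$, so $\mathbb P(E_j\cap E_{j+1})\ge0.46$ for every $j$. By the reverse Fatou lemma, $E_j\cap E_{j+1}$ occurs for infinitely many $j$ with probability at least $0.46$. On that event, $\{x_k\}$ diverges. But our supposition, averaged over $\sigma$, bounds the probability of divergence by $1/4$. This contradiction proves the theorem. □

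**Corollary 4.1.** *Let $0\le d\le n$, and consider the noise-free problems with one constraint that satisfy Assumption 3.1 and have $\dim X=d$. A first-order method converging a.s. to a solution on all of them exists if and only if $d\in\{0,n\}$. For these two values, Algorithm 1 with $\alpha_k=(k+1)^{-1}$ and $\beta_k=(k+1)^{-2/3}$ does so, even with noise as in Assumption 3.1 and any finite number of constraints.*

*Proof.* Use Theorem 3.1(i) for $d=n$, Theorem 3.1(iii) for $d=0$, and Theorem 4.1 for the remaining values. □

**Remark 4.1.** Theorem 4.1 shows that neither of the two hypotheses of Theorem 3.1(ii) can be deleted, whatever first-order method is used. Since its feasible sets are compact, Theorem 3.1(iii) cannot be strengthened to convergence to a point. It also shows that the step sizes in Theorem 3.1(iv) cannot be chosen independently of the problem.

## 5. Conclusion

For SVIPs satisfying Assumption 3.1, one sample and one separating direction per iteration suffice for almost sure convergence whenever the feasible set has an interior point. The same method handles lower-dimensional feasible sets under a Hölder error bound and local Hölder continuity of the mapping. Without additional hypotheses, a first-order method can guarantee convergence exactly when the feasible set is a point or is full-dimensional.

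Two limitations remain. The analysis uses the finiteness of the constraint family, and the rate in Theorem 3.2 is pathwise and asymptotic, with no claim of optimality. Finite-time bounds in expectation and extensions to infinitely many sampled constraints are natural next questions.
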